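# The Minimax Duality Gap of Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods evaluate a policy off-policy by solving a saddle-point problem over a domain of radius $D$. Parameter-free versions of these methods need no step-size, but their bounds on the duality gap after $T$ samples still grow as $D/\sqrt T$, even when the solution lies in the unit ball. We determine how much of this dependence can be removed. With rewards and solution of unit size, the dimension-free minimax duality gap is
$$\Theta\big(\min\{1,\;T^{-1/2}+D\,T^{-3/4}\}\big).$$
The lower bound holds for every estimator. The upper bound is attained in linear time per sample, without logarithmic factors, by GTD2 with step-sizes that depend on neither the radius nor the solution. The same arguments give the minimax projected Bellman error. In particular, if $\lambda$ is the least eigenvalue of the feature covariance, then $\Theta(\lambda^{-2/3})$ samples are necessary and sufficient to make this error a small constant.

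## 1. Introduction

Off-policy evaluation asks for the value of one policy from data gathered by another. With linear function approximation, ordinary temporal difference (TD) learning can diverge on this task. Gradient TD methods such as GTD2 (Sutton et al., 2009) restore stability by minimizing the mean-square projected Bellman error (MSPBE). Liu et al. (2018) analyzed them as saddle-point methods, and Jacobsen and Chan (2021) removed their step-sizes by letting two coin-betting learners play the resulting game.

One choice remains: the radius $D$ of a domain known to contain the solution. A cautious user will make it large. A large radius is also what makes the duality gap informative, because the gap of the weights increases to half their MSPBE as $D\to\infty$. For rewards and solution of unit size, however, the guarantee of Jacobsen and Chan has leading term $\widetilde O(D/\sqrt T)$.

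Later work has addressed parts of this problem. Jacobsen and Cutkosky (2023) and Neu and Okolo (2024) avoid projections, with bounds quadratic in the norm of the comparator. These give $\widetilde O(D^2/\sqrt T)$ here, and the latter gives $O(D/\sqrt T)$ if the step-sizes are chosen from $D$. Two-timescale analyses give faster rates in $T$, with constants that depend on the dimension and on small eigenvalues (Dalal et al., 2020; Haque et al., 2024). Minimizing the empirical residual, in the manner of Pires and Szepesvári (2012), gives MSPBE $O(1/(\lambda T))$. Rates of order $1/\sqrt T$ with neither a radius nor an eigenvalue are known *on-policy* (Bhandari et al., 2018; Lee and Orabona, 2025).

We show that no such rate is possible off-policy, and that the existing bounds can nonetheless be improved polynomially. The radius is free up to $D\approx T^{1/4}$, and learning becomes impossible at $D\approx T^{3/4}$.

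The closest lower bounds we know concern estimating the explained variance of a regression with unknown covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). We take from that literature the idea of hiding a signal in a direction of low variance. Our task is to find how large the hidden signal can be, and to make it determine a TD fixed point of *bounded* norm.

## 2. Preliminaries

An *instance* consists of a Markov decision process with discount $\gamma$, a target policy $\pi$, a behavior policy $\pi_b$, a state distribution $\xi$, and a feature map $\phi$ into $\mathbb R^d$. The dimension $d$ is finite but unrestricted. The learner receives $T$ independent transitions $(s_t,a_t,r_t,s_t')$ with $s_t\sim\xi$ and $a_t\sim\pi_b(\cdot|s_t)$. Write $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$, $\phi_t=\phi(s_t)$, and $x_t=\phi_t-\gamma\phi(s_t')$. Let $A,b,C$ be the expectations of
$$\hat A_t=\rho_t\phi_tx_t^\top,\qquad \hat b_t=\rho_tr_t\phi_t,\qquad \hat C_t=\phi_t\phi_t^\top .$$
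The TD fixed point is $\theta^*=A^{-1}b$.

**The saddle-point problem.** Gradient TD methods seek a saddle point of
$$L(\theta,y)=\langle b-A\theta,y\rangle-\tfrac12\|y\|_C^2$$
over $\Theta\times\mathcal Y$. We take both sets to be the Euclidean ball of radius $D\ge\|\theta^*\|$, and define
$$J_D(\theta)=\max_{\|y\|\le D}L(\theta,y).$$
The duality gap of $(\theta,y)$ is $J_D(\theta)-\min_{\theta'\in\Theta}L(\theta',y)$. Since $L(\theta^*,y)\le0$, the gap is at least $J_D(\theta)$, with equality when $y=0$. It therefore suffices to study $J_D$. We allow $D=\infty$, in which case $J_\infty(\theta)=\frac12\|b-A\theta\|^2_{C^{-1}}$ is half the MSPBE. An *estimator* is any randomized map from the data to $\mathbb R^d$; its output need not lie in $\Theta$.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $\|y\|_C^2=y^\top Cy$. We write $\mathrm{TV}$ for total variation distance and use the convention $1/0=\infty$. The letter $c$ denotes positive universal constants.

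**Assumptions.** We consider instances satisfying the following conditions, for given $B,R>0$, $\lambda\ge0$ and $\rho_{\max}\ge1$.

- **(A1)** *(bounded solution)* $\|\theta^*\|\le B$.
- **(A2)** *(non-singularity)* $A$ and $C$ are invertible, and $C\succeq\lambda I$.
- **(A3)** *(bounded data)* $\|\phi(s)\|\le1$ for all $s$, $|r_t|\le R$, and $\rho_t\le\rho_{\max}$.

These imply the assumptions of Jacobsen and Chan (2021) for every finite $D\ge B$. Taking $\lambda=0$ imposes no quantitative condition on $C$.

## 3. Optimal Rates for Gradient Temporal Difference Learning

In this section we show that the best achievable error is of order
$$\mathcal R=\min\left\{B^2,\;R^2,\;\frac{(B+R)^2}{\lambda T},\;\;\varepsilon+\min\Big\{D\sqrt{\frac\varepsilon T},\,\frac{\varepsilon}{\lambda T}\Big\}\right\},\qquad \varepsilon=\frac{B(B+R)}{\sqrt T}.\tag{1}$$
The first three entries and the term $\varepsilon$ have counterparts in linear regression. The inner minimum is the new term. We proceed in three steps. Section 3.1 gives the lower bound, Section 3.2 shows that GTD2 attains the last entry of (1), and Section 3.3 combines the two.

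### 3.1 From a Hidden Feature to a Lower Bound

**Theorem 1.** *Let $\gamma\in[0.9,1)$, $\rho_{\max}\ge8$, $T\ge1$, $B,R>0$, $D\in[B,\infty]$ and $\lambda\in[0,1/4]$. For every estimator $\hat\theta$ there is an instance satisfying A1–A3, with $d=O(T)$, on which*
$$\Pr\big(J_D(\hat\theta)\ge c\,\mathcal R\big)\ge\tfrac14 .$$
*This holds even if the estimator knows the feature map, the reward function and both policies. In the hard instances, successive states under $\pi_b$ are independent with law $\xi$.*

The proof is in Appendix A. The last sentence of the theorem means that the difficulty is not caused by slow mixing or by a sampling distribution unrelated to the behavior policy.

To see where the exponent comes from, take $B=R=1$ and $\lambda=0$. Each state carries two visible signs $p$ and $q$, and about $T$ noise features of variance about $1/T$. Along one unknown direction, the noise is replaced by $\eta(p+\sigma q/8)$, where $\sigma=\pm1$. We choose the target policy so that the equation belonging to this direction alone determines the first weight, and gives $\theta^*_0=\sigma$. Guessing the wrong sign then costs about $\min\{1,D\eta\}$.

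By rotational symmetry, the sampled features reveal $\sigma$ only through their Gram matrix. Flipping $\sigma$ changes that matrix by a rank-two term of size $\eta^2T$. Along any fixed direction, the matrix fluctuates by about $T^{-1/2}$. So the sign remains hidden up to $\eta\approx T^{-3/4}$.

### 3.2 From Two Timescales to an Upper Bound

Consider GTD2 without projections. Start from $\theta_1=y_1=0$, let $\delta_t=r_t-\langle x_t,\theta_t\rangle$, and update
$$\theta_{t+1}=\theta_t+\alpha\rho_t\langle\phi_t,y_t\rangle x_t,\qquad y_{t+1}=y_t+\beta\big(\rho_t\delta_t-\langle\phi_t,y_t\rangle\big)\phi_t .\tag{2}$$
The output is $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

**Theorem 2.** *Assume A1–A3, with any $\gamma\in[0,1)$. For $\zeta\in(0,1]$ set*
$$\alpha=\frac{\zeta}{128\rho_{\max}\sqrt T},\qquad\beta=\frac1{16},\qquad \varepsilon_\zeta=\frac{\rho_{\max}}{\sqrt T}\Big(\frac{B^2}\zeta+\zeta(B+R)^2\Big).$$
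*Then for every $D\in(0,\infty]$, with a universal implied constant,*
$$\mathbb E J_D(\bar\theta)\le O\left(\varepsilon_\zeta+\min\Big\{D\sqrt{\frac{\varepsilon_\zeta}T},\,\frac{\varepsilon_\zeta}{\lambda T}\Big\}\right).$$

The proof is in Appendix B. It does not use the reduction to online learning, because a dual player with a constant step-size can have linear regret. Instead, we show that the fluctuations of $y_t$, though correlated over long periods, disturb $\theta_t$ no more than independent noise of bounded total variance would.

The choice $\zeta=1$ uses only $T$ and $\rho_{\max}$. It requires no knowledge of $B$, $R$, $D$ or $\lambda$, and gives $\varepsilon_1\le4\rho_{\max}\varepsilon$ whenever $B\ge R$. For arbitrary $B$ and $R$, the choice $\zeta=B/(B+R)$ gives $\varepsilon_\zeta=2\rho_{\max}\varepsilon$.

### 3.3 From the Two Bounds to the Minimax Rate

**Corollary 1.** *In the parameter range of Theorem 1,*
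$$\inf_{\hat\theta}\ \sup_{\text{instances satisfying A1–A3}}\ \mathbb EJ_D(\hat\theta)=\Theta(\mathcal R),$$
*with constants depending only on $\rho_{\max}$. In particular, let $B=R=1$. The minimax duality gap for $\lambda=0$ and the minimax MSPBE are, respectively,*
$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt T}+\frac D{T^{3/4}}\Big\}\Big)\qquad\text{and}\qquad\Theta\Big(\min\Big\{1,\ \frac1{\lambda T},\ \frac1{\sqrt T}+\frac1{\lambda T^{3/2}}\Big\}\Big).$$

The proof is in Appendix C. We note three consequences.

First, adapting to the unknown parameters need not cost even a logarithm. Suppose that $B\ge R$ and $\lambda\le T^{-1/2}$, and that the rate is below the trivial value $R^2$. Then the single algorithm (2) with $\zeta=1$ is minimax optimal for all such $B,R,D,\lambda$ at once.

Second, a small constant MSPBE takes $\Theta(\lambda^{-2/3})$ samples. The dimension can be as large as $1/\lambda$, so this can be far fewer samples than features. Related effects are known with many weak instruments in econometrics (Mikusheva and Sun, 2022). The exponent $2/3$ also appears in closeness testing, where frequent symbols mask rare ones (Valiant, 2011).

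Third, the new term is specific to off-policy learning. On-policy, with stationary $\xi$ and fixed $\gamma$, averaged TD satisfies $\mathbb E\|\bar\theta-\theta^*\|_C^2=O((B+R)^2/\sqrt T)$ for large $T$ (Bhandari et al., 2018). In that setting $J_\infty(\theta)\le2\|\theta-\theta^*\|_C^2$, so neither $D$ nor $\lambda$ appears.

## 4. Conclusion

We have determined the dimension-free minimax error of the gradient TD objective, up to constants, in terms of the sample size, solution norm, reward scale, domain radius and least feature eigenvalue. The term $D/\sqrt T$ in earlier guarantees can be reduced to $1/\sqrt T+D/T^{3/4}$, and no further.

Several questions remain. Our hard instances have dimension proportional to $T$, and we have not determined the rate when $d\ll T$. Our upper bound is in expectation, assumes independent transitions, and is not optimized in $\rho_{\max}$. Finally, when $B\ll R$, the optimal step-size in Theorem 2 uses the ratio $B/R$. It would be interesting to remove that dependence with a coin-betting primal player.

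## A. Proof of Theorem 1

We give two families of instances for $B\le R$, and then reduce the case $B>R$ to these. Within each family only the transition kernel and $\xi$ vary. Probabilities are taken under a prior on the family, so each bound also holds for some member.

### A.1 The Hidden Feature

**Proposition 1.** *Suppose $R/\sqrt T\le B\le R$ and $\lambda\le1/(1600T)$. There is a family satisfying A1–A3, with $\rho_t\le2$, on which every estimator satisfies, with probability at least $1/4$,*
$$J_D(\hat\theta)\ge c\min\Big\{B^2,\ \frac{D\sqrt{BR}}{T^{3/4}},\ \frac{BR}{\lambda T^{3/2}}\Big\}.\tag{3}$$

**Construction.** Set
$$m=100T,\qquad\omega^2=\frac1{64m},\qquad\tau=\frac B{8R},\qquad\eta^2=\frac{\omega^2}{32\tau\sqrt T}\le\frac{\omega^2}4 .$$
An instance is indexed by a sign $\sigma$ and a unit vector $v\in\mathbb R^m$. Under the prior these are independent and uniform.

A state is a triple $(p,q,\psi)$. Under $\xi$, the signs $p,q$ are uniform and
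$$\psi=\eta(p+\sigma\tau q)\,v+\tilde g+w.\tag{4}$$
Here $\tilde g$ is the projection of $g\sim N(0,\omega^2(I-vv^\top))$ onto the ball of radius $1/4$, and $w$ is uniform on $\{\pm\sqrt\lambda\}^m$. The variables $p,q,g,w$ are independent. The reward is $Rq$, and the features are $\phi=(f,\psi)$ with $f=(3+p)/8$.

The action is a sign, which becomes the next $p$. The next $q$ and $\psi$ are then drawn afresh as above. The behavior policy is uniform, so successive states are independent with law $\xi$. In every state, the target policy plays a sign with mean
$$\bar a=\frac{10}{3\gamma}-3\in(0,1).$$
Thus $\rho_t\le2$ and $\gamma\,\mathbb E_\pi f'=5/12$. This choice makes the first diagonal entry of $A$ vanish, as in the singular examples of Kolter (2011):
$$\mathbb E[f(f-5/12)]=\tfrac5{32}-\tfrac38\cdot\tfrac5{12}=0 .$$

**Checking the assumptions.** We have $|f|\le\frac12$ and $\|\psi\|\le2\eta+\frac14+\frac14\le\frac34$, so $\|\phi\|<1$. By symmetry $\mathbb E\psi=0$, and
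$$C_\psi:=\mathbb E\psi\psi^\top=\kappa^2vv^\top+\mu^2(I-vv^\top),\qquad\kappa^2=\eta^2(1+\tau^2)+\lambda,$$
where $\mu^2=\lambda+\omega^2\,\mathbb E\min\{Z,4m\}/(m-1)$ and $Z\sim\chi^2_{m-1}$. The inequality $\min\{Z,4m\}\ge Z-Z^2/(16m)$ gives
$$\mu^2\ge\lambda+\omega^2/2\ge\kappa^2 .$$

For $y=(y_0,y')$, the variable $\langle y,\phi\rangle$ has mean $3y_0/8$. The contributions of $q$, $\tilde g$ and $w$ show that its variance is at least $\lambda\|y'\|^2$, and is positive if $y'\ne0$. Hence $C$ is invertible and $C\succeq\lambda I$.

Write $\theta=(\theta_0,\vartheta)$. Given the state, the expected TD error under $\pi$ is
$$Rq-\theta_0(f-5/12)-\langle\vartheta,\psi\rangle+\gamma\bar a\eta\langle v,\vartheta\rangle .$$
Multiplying by $\phi$ and taking expectations gives
$$b-A\theta=\Big(\tfrac98(1-\gamma)\eta\langle v,\vartheta\rangle,\ \ \tfrac\eta8(\sigma B-\theta_0)v-C_\psi\vartheta\Big).\tag{5}$$
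If this vanishes, the first block gives $\vartheta\perp v$, and pairing the second block with $\vartheta$ gives $\vartheta=0$. So the unique zero is $\theta^*=(\sigma B,0)$, and A1–A3 hold.

The first lemma says that a good estimate must find either the sign or the hidden direction. Let $\vartheta_\perp=(I-vv^\top)\vartheta$.

**Lemma 1.** *If $\sigma\theta_0\le0$ and $|\langle v,\vartheta\rangle|\le\|\vartheta_\perp\|$, then $J_D(\theta)$ is at least the right-hand side of (3).*

*Proof:* Let $e=\eta B/16$ and $\ell=\min\{D,e/\kappa^2\}$. The hypothesis gives $|\frac\eta8(\sigma B-\theta_0)|\ge2e$.

If $\kappa^2|\langle v,\vartheta\rangle|\le e$, then by (5) one of the vectors $y=(0,\pm\ell v)$ gives $L(\theta,y)\ge e\ell-\kappa^2\ell^2/2$. Otherwise $\|\vartheta_\perp\|>e/\kappa^2$, and $y=(0,-\ell\vartheta_\perp/\|\vartheta_\perp\|)$ gives
$$L(\theta,y)=\mu^2\big(\|\vartheta_\perp\|\ell-\ell^2/2\big)\ge\frac{\mu^2}{\kappa^2}\big(e\ell-\kappa^2\ell^2/2\big).$$
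In both cases $J_D(\theta)\ge\frac12\min\{De,e^2/\kappa^2\}$. Finally, $e^2$ is a constant multiple of $BR/T^{3/2}$, and $\kappa^2\le2\eta^2+\lambda$ gives $e^2/\kappa^2\ge\frac13\min\{B^2/256,e^2/\lambda\}$. ∎

The second lemma bounds the effect of a rank-one shift on a Wishart matrix.

**Lemma 2.** *Let $W$ be the Gram matrix of $N$ independent $N(0,\omega^2I_{m-1})$ vectors, where $m-N\ge3$. For every fixed $a\in\mathbb R^N$,*
$$\mathrm{TV}(W+aa^\top,W)\le\frac{\|a\|^2}{\omega^2\sqrt{m-N}}.$$

*Proof:* The law of $W$ is invariant under orthogonal conjugation, so we may assume that only $W_{11}$ is shifted, by $\|a\|^2$. Split the first vector into its projection onto the span of the others and a remainder. The squared length of the remainder is distributed as $\omega^2\chi^2_{m-N}$. It is independent of the projection and of the other vectors, and enters $W$ only as a summand of $W_{11}$.

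The distance is therefore at most that between $\chi^2_{m-N}$ and its translate by $\|a\|^2/\omega^2$. For a unimodal density, this is at most the shift times the maximum of the density. By Stirling's bound, the maximum of the $\chi^2_k$ density is at most $1/(2\sqrt{\pi(k-2)})\le1/\sqrt k$ for $k\ge3$. ∎

*Proof of Proposition 1:* The data are determined by $N=2T$ independent states. The probability that any of their Gaussian vectors is changed by the projection is at most
$$N\Pr(\chi^2_{m-1}>4m)\le N2^{m/2}e^{-m}<0.01 .$$
At this cost in probability, we may give the estimator data generated with $g$ in place of $\tilde g$. The vectors $w$ can be treated as part of its internal randomness.

Condition on the sampled signs $\mathbf p,\mathbf q\in\{\pm1\}^N$, and put $h_\sigma=\mathbf p+\sigma\tau\mathbf q$. What remains is the $N\times m$ matrix
$$X=\eta h_\sigma v^\top+G,$$
where $G$ has the Gaussian vectors as rows. Since $Gv=0$, we have $XX^\top=W+\eta^2h_\sigma h_\sigma^\top$, with $W$ as in Lemma 2. Given $\sigma$, the pair $(X,v)$ has the same law as $(XQ^\top,Qv)$ for every orthogonal $Q$.

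**The sign is hidden.** By this invariance, the conditional law of $X$ given $XX^\top$ does not depend on $\sigma$. Also,
$$h_+h_+^\top-h_-h_-^\top=\tau(\mathbf p+\mathbf q)(\mathbf p+\mathbf q)^\top-\tau(\mathbf p-\mathbf q)(\mathbf p-\mathbf q)^\top ,$$
and $\|\mathbf p+\mathbf q\|^2+\|\mathbf p-\mathbf q\|^2=4N$. Total variation is unchanged by a common translation. Two applications of Lemma 2 therefore bound the distance between the two laws of $X$ by
$$\frac{4N\eta^2\tau}{\omega^2\sqrt{98T}}=\frac1{4\sqrt{98}}<\frac1{32}.$$
Hence $\Pr(\sigma\hat\theta_0\le0)\ge31/64$.

**The direction is hidden.** Let $P$ be the projection onto the row space of $X$. Since $Xv=\eta h_\sigma$,
$$\|Pv\|^2=\eta^2h_\sigma^\top(XX^\top)^{-1}h_\sigma\le\eta^2h_\sigma^\top W^{-1}h_\sigma .$$
The inverse Wishart mean is $\mathbb EW^{-1}=I/(\omega^2(m-N-2))$. Together with $\|h_\sigma\|^2\le4N$ and $\eta^2\le\omega^2/4$, this gives $\mathbb E\|Pv\|^2\le1/48$.

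Given $X$, the law of $v$ is invariant under orthogonal maps that fix the rows of $X$. So every unit vector $u$ computed from the data satisfies
$$\mathbb E\langle u,v\rangle^2\le\mathbb E\|Pv\|^2+\frac1{m-N}\le\frac1{48}+\frac1{98}<\frac1{32}.$$
By Markov's inequality, $|\langle v,\hat\vartheta\rangle|\le\frac12\|\hat\vartheta\|$ with probability at least $7/8$.

Both hypotheses of Lemma 1 thus hold with probability at least $\frac{31}{64}-\frac18-0.01>\frac14$. ∎

**Finite state spaces.** The continuous states are not essential. Round the coordinates of $\psi$ independently and without bias to a sufficiently fine grid. This is a randomized function of the data, so the two probability bounds above still hold. In (5) it only replaces $C_\psi$ by an arbitrarily close matrix $C_\psi'$ with $C_\psi\preceq C_\psi'\preceq2C_\psi$, and A1–A3 are preserved. If $|\langle v,\vartheta\rangle|\le\frac12\|\vartheta\|$, then $C_\psi^{-1}C_\psi'\vartheta$ satisfies the second hypothesis of Lemma 1. Halving the dual vector in that proof gives half the same bound.

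### A.2 The Regression Term

The remaining terms follow from a standard application of Assouad's method.

**Proposition 2.** *Suppose $B\le\min\{R,D\}$ and $\lambda\le1$. There is a family satisfying A1–A3, with $\rho_t=1$, on which every estimator satisfies, with probability at least $1/4$,*
$$J_D(\hat\theta)\ge c\min\Big\{B^2,\ \frac{R^2}{\lambda T},\ \frac{BR}{\sqrt T}\Big\}.\tag{6}$$

*Proof:* Let
$$d=\Big\lfloor\min\big\{1/\lambda,\ \max\{1,B\sqrt T/R\}\big\}\Big\rfloor,\qquad h^2=\min\Big\{\frac{B^2}{dR^2},\frac d{64T}\Big\}.$$
Since $d\le\sqrt T$, we have $h\le1/8$. Draw $\sigma\in\{\pm1\}^d$ uniformly.

There is one action, and successive states $(i,p,q)$ are independent. The index $i\in[d]$ and the sign $p$ are independent and uniform, and the sign $q$ has conditional mean $h\sigma_ip$. The feature vector is $p$ times the $i$-th basis vector, and the reward is $Rq$. Then $A=C=I/d$ and $\theta^*=Rh\sigma$, so A1–A3 hold. Choosing $y$ along $\theta^*-\theta$ gives
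$$J_D(\theta)\ge\frac1{2d}\min\{\|\theta-\theta^*\|,D\}^2 .$$

Flipping one $\sigma_i$ changes the law of the $2T$ states by Kullback–Leibler divergence at most $8Th^2/d\le1/8$, and hence by total variation at most $1/4$. Each event $\sigma_i\hat\theta_i\le0$ thus has probability at least $3/8$. It follows that, with probability at least $1/4$, at least $d/8$ of these events occur. Since $dR^2h^2\le D^2$, we then have $J_D(\hat\theta)\ge R^2h^2/16$.

If $B\sqrt T<R$, then $d=1$ and $R^2h^2\ge B^2/64$. Otherwise
$$R^2h^2=\frac{dR^2}{64T}\ge\frac1{128}\min\Big\{\frac{R^2}{\lambda T},\frac{BR}{\sqrt T}\Big\}.\qquad∎$$

These two propositions prove the bound of Theorem 1 for $B\le R$ and all $\lambda\le1$. Indeed, $\varepsilon$ is then within a factor of two of $BR/\sqrt T$. If $B<R/\sqrt T$ or $\lambda>1/(1600T)$, then $\mathcal R$ is at most a constant times the bound in (6). Otherwise it is at most a constant times the larger of the bounds in (3) and (6).

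### A.3 Solutions Larger than the Rewards

Suppose now that $B>R$, and let $B_0=B/30$. Take the hard family just obtained for the parameters $(B_0,B_0,2\lambda)$ in place of $(B,R,\lambda)$. Denote its quantities by $A_0,b_0,C_0,J^0_D$. Its reward is $B_0q$, where $q$ is a sign in the state, and its importance ratios are at most $2$. We reproduce the effect of this reward using a large weight on one extra feature.

Append to the state an independent uniform coordinate $k\in\{\pm\frac12,\pm1\}$. Append to the action a component $k'$, which becomes the next $k$. Given the state, both policies choose $k'$ independently of the original action. The behavior policy chooses it uniformly. The target policy chooses $k'\in\{\pm1\}$ with
$$\gamma\,\mathbb E_\pi k'=\tfrac56(1-R/B)\operatorname{sgn}k+q/20 ,$$
which is possible because $\frac56+\frac1{20}<0.9$. The new importance ratios are at most $8$. Let the new features be $(\phi,k)/\sqrt2$ and the new reward be $\frac59R\operatorname{sgn}k$. The feature covariance is $\frac12\operatorname{diag}(C_0,\frac58)\succeq\lambda I$.

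Write the new weight vector as $\sqrt2(\theta,20B_0\ell)$ with $\ell\in\mathbb R$, and the new dual vector as $\sqrt2(y,y_k)$. Using $\mathbb Ek^2=\frac58$ and $\mathbb E|k|=\frac34$, we obtain
$$L=\langle\ell b_0-A_0\theta,y\rangle-\tfrac12\|y\|_{C_0}^2+\tfrac5{12}R(1-\ell)y_k-\tfrac5{16}y_k^2 .$$
The unique fixed point has $\ell=1$ and $\theta=A_0^{-1}b_0$. Its norm is at most $\sqrt{802}\,B_0\le B$, so A1–A3 hold.

If $\ell<\frac12$, the feasible choice $y=0$, $y_k=R/3$ gives $L\ge5R^2/144$. If $\ell\ge\frac12$, take $y_k=0$ and let $y$ be half the maximizer in $J_D^0(\theta/\ell)$. This is feasible and gives $L\ge\frac14J^0_D(\theta/\ell)$.

Samples of the new instance can be simulated from samples of the old one by drawing $k$ and $k'$. Any estimator for the new family thus yields one for the old family: output $\theta/\ell$ if $\ell\ge\frac12$, and $0$ otherwise. With probability at least $1/4$, the new error is therefore at least a constant times the smaller of $R^2$ and the old rate. This is at least $c\mathcal R$, which proves Theorem 1. ∎

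## B. Proof of Theorem 2

Write $\nu=\rho_{\max}$, $S=B+R$ and $\Delta_t=\theta_t-\theta^*$. We use $\mathbb E[\rho_t|s_t]\le1$, $\mathbb E[\rho_t^2|s_t]\le\nu$, $\|x_t\|\le2$ and $\operatorname{tr}C\le1$ throughout. With $H=A^\top C^{-1}A$, these give
$$\|A^\top y\|\le2\|y\|_C,\qquad\|A\|\le2,\qquad\operatorname{tr}H\le4 .\tag{7}$$
The first inequality follows from $\|A^\top y\|\le2\mathbb E|\langle\phi_t,y\rangle|$, and implies the second. For the third, Cauchy–Schwarz gives
$$H_{ii}=\max_{\|y\|_C\le1}(A^\top y)_i^2\le\mathbb E\big[\mathbb E[\rho_tx_{ti}|s_t]^2\big],$$
and we sum over $i$.

### B.1 Separating Signal from Noise

Write $y_t=u_t+n_t$, where $u_1=0$ and
$$u_{t+1}=u_t-\beta(\hat C_tu_t+A\Delta_t).\tag{8}$$
Subtracting (8) from (2) gives
$$n_{t+1}=(I-\beta C)n_t+\beta\chi_t ,\tag{9}$$
where $\chi_t$ is $(\rho_t\delta_t-\langle\phi_t,n_t\rangle)\phi_t$ minus its conditional mean given the past.

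Define the linear map $F(\Delta,u)=(\Delta+\alpha A^\top u,\ u-\beta(Cu+A\Delta))$. Then $z_t=(\Delta_t,u_t)$ satisfies
$$z_{t+1}=Fz_t+(\alpha A^\top n_t,0)+M_t,\qquad M_t=\big(\alpha(\hat A_t-A)^\top y_t,\ -\beta(\hat C_t-C)u_t\big),\tag{10}$$
and the $M_t$ are martingale differences. We measure points and sequences by
$$V(\Delta,u)=\frac{\|\Delta\|^2}\alpha+\frac{\|u\|^2}\beta,\qquad \mathcal N_k(z)^2=\tfrac12V(z_{k+1})+\sum_{t=1}^k\|u_t\|_C^2 .$$
Note that $\mathcal N_k^2$ is a positive semidefinite quadratic form on sequences.

**Lemma 3.** *Let $1\le j\le k+1$. If a sequence $z$ is zero before time $j$ and satisfies $z_{t+1}=Fz_t$ for $t\ge j$, then $\mathcal N_k(z)^2\le2V(z_j)$.*

*Proof:* We add a cross term to the energy, as is done for bilinear games (Bailey et al., 2020). Let $\tilde V=V+2\langle u,A\Delta\rangle$. By (7), $|\tilde V-V|\le2\sqrt{\alpha\beta}\,V\le V/2$. Put $w=Cu+A\Delta$. Expanding, completing the square in $w$, and using (7) gives
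$$\begin{aligned}\tilde V(F(\Delta,u))-\tilde V(\Delta,u)&=3\alpha\|A^\top u\|^2-2\|u\|_C^2-\beta\|w\|^2+2\beta\langle w,Cu-\alpha AA^\top u\rangle\\&\le3\alpha\|A^\top u\|^2-2\|u\|_C^2+\beta\|Cu-\alpha AA^\top u\|^2\\&\le\big(12\alpha-2+\beta(1+4\alpha)^2\big)\|u\|_C^2\ \le\ -\|u\|_C^2 .\end{aligned}$$
Summing over $t=j,\dots,k$ yields $\mathcal N_k(z)^2\le\tilde V(z_j)\le2V(z_j)$. ∎

The next lemma compares the correlated input in (10) with independent noise.

**Lemma 4.** *Suppose $\mathbb E\|\Delta_t\|^2\le81S^2$ for all $t\le k$, and let $G^2=400\nu S^2$. Then $\mathbb E\|n_t\|_C^2\le G^2$ for $t\le k$. Moreover, for all deterministic $v_1,\dots,v_k\in\mathbb R^d$,*
$$\mathbb E\Big(\sum_{t=1}^k\langle v_t,A^\top n_t\rangle\Big)^2\le4G^2\sum_{t=1}^kv_t^\top Hv_t .\tag{11}$$

*Proof:* We have $|\delta_t|\le2S+2\|\Delta_t\|$, and $\Delta_t$ is independent of sample $t$. Hence $\mathbb E[\rho_t^2\delta_t^2\phi_t\phi_t^\top]\preceq G^2C$.

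We now use a covariance induction familiar from constant-step least squares (Bach and Moulines, 2013). Suppose $\Sigma_t:=\mathbb En_tn_t^\top\preceq G^2I$, which is true for $t=1$. Since $n_t$ is independent of sample $t$,
$$\mathbb E\chi_t\chi_t^\top\preceq2G^2C+2\mathbb E\big[(\phi_t^\top\Sigma_t\phi_t)\phi_t\phi_t^\top\big]\preceq4G^2C .$$
By (9), $\Sigma_{t+1}\preceq G^2\big((I-\beta C)^2+4\beta^2C\big)\preceq G^2I$. This completes the induction, and gives $\mathbb E\|n_t\|_C^2=\operatorname{tr}(C\Sigma_t)\le G^2$.

Next, substitute $n_t=\sum_{j<t}\beta(I-\beta C)^{t-1-j}\chi_j$. The $\chi_j$ are uncorrelated, so the left side of (11) is at most
$$4G^2\sum_{j=1}^{k-1}\Big\|\sum_{t=j+1}^k\beta C(I-\beta C)^{t-1-j}\,C^{-1/2}Av_t\Big\|^2 .$$
Along an eigenvector of $C$ with eigenvalue $\mu$, the inner sum is a convolution with the weights $\beta\mu(1-\beta\mu)^i$, $i\ge0$. These weights are non-negative and sum to one, so the convolution does not increase the $\ell_2$ norm of a sequence. The display is therefore at most $4G^2\sum_t\|C^{-1/2}Av_t\|^2$, which is (11). ∎

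### B.2 Bounding the Energy

Let $X_k=(\mathbb E\mathcal N_k(z)^2)^{1/2}$, which is finite because the data are bounded. We prove by induction on $k\le T$ that
$$X_k\le\frac{3B}{\sqrt\alpha}+400\nu S\sqrt{\alpha T}\qquad\text{and}\qquad\mathbb E\|\Delta_{k+1}\|^2\le81S^2 .\tag{12}$$
Since $\|\Delta_1\|\le B$, the induction hypothesis lets us apply Lemma 4. By linearity of (10), $z$ is the sum of three responses, which we bound separately.

**The initial condition.** Since $z_1=(-\theta^*,0)$, Lemma 3 bounds $\mathcal N_k^2$ for this response by $2B^2/\alpha$.

**The correlated input.** For this response, $\mathcal N_k^2$ is a deterministic positive semidefinite quadratic form in the stacked vector $(A^\top n_t)_{t\le k}$. By (11), the second-moment matrix of that vector is dominated by the one for $k$ independent centered vectors of covariance $4G^2H$. Replacing the input by such vectors can only increase $\mathbb E\mathcal N_k^2$. The cross terms then vanish, and Lemma 3 gives the bound
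$$2k\alpha\cdot4G^2\operatorname{tr}H\le32\alpha G^2T .$$

**The martingale input.** The cross terms vanish here as well, and
$$\mathbb EV(M_t)\le4\alpha\nu\,\mathbb E\|y_t\|_C^2+\beta\,\mathbb E\|u_t\|_C^2\le8\alpha\nu G^2+(8\alpha\nu+\beta)\,\mathbb E\|u_t\|_C^2 .$$
Since $8\alpha\nu+\beta\le1/8$, Lemma 3 gives the bound $16\alpha\nu G^2T+X_k^2/4$.

The triangle inequality now yields
$$X_k\le B\sqrt{2/\alpha}+(\sqrt{32}+4)\,G\sqrt{\alpha\nu T}+X_k/2 ,$$
which implies the first part of (12). The second part follows from $\alpha\le1/(128\nu\sqrt T)$:
$$(\mathbb E\|\Delta_{k+1}\|^2)^{1/2}\le\sqrt{2\alpha}\,X_k\le\sqrt2\,\big(3+\tfrac{400}{128}\big)S\le9S .$$
This completes the induction. Substituting the value of $\alpha$ into (12) gives $X_T^2\le2500\,T\varepsilon_\zeta$.

### B.3 Bounding the Gap

Let $\bar u=\frac1T\sum_{t\le T}u_t$. Summing (8) gives
$$b-A\bar\theta=C\bar u+e,\qquad e=\frac1T\Big(\frac{u_{T+1}}\beta+\sum_{t=1}^T(\hat C_t-C)u_t\Big).$$
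By convexity, $\mathbb E\|\bar u\|_C^2\le X_T^2/T=O(\varepsilon_\zeta)$. We also have $\mathbb E\|u_{T+1}/\beta\|^2\le32X_T^2$, and the martingale sum has second moment at most $X_T^2$. Hence $\mathbb E\|e\|^2=O(\varepsilon_\zeta/T)$. Finally,
$$J_D(\bar\theta)\le\tfrac12\|\bar u\|_C^2+D\|e\|\qquad\text{and}\qquad J_D(\bar\theta)\le J_\infty(\bar\theta)\le\|\bar u\|_C^2+\frac{\|e\|^2}\lambda .$$
Taking expectations proves the theorem. ∎

## C. Proof of Corollary 1

The lower bound follows from Theorem 1. For the upper bound, it suffices to attain each entry of (1) with some estimator.

The estimator $\hat\theta=0$ attains the first two entries. We have $|\langle b,y\rangle|\le R\|y\|_C$, and $b=A\theta^*$ together with (7) gives $|\langle b,y\rangle|\le2B\|y\|_C$. Hence $J_\infty(0)\le\min\{R^2/2,2B^2\}$.

For the third entry, let $\bar A,\bar b$ be the sample means, and let $\hat\theta$ minimize $\|\bar b-\bar A\theta\|$ over $\|\theta\|\le B$. Comparing with $\theta^*$ gives
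$$\|b-A\hat\theta\|\le2\big(\|\bar b-b\|+B\|\bar A-A\|_F\big).$$
The right side has second moment at most $8\rho_{\max}(R^2+4B^2)/T$, and $J_\infty(\hat\theta)\le\|b-A\hat\theta\|^2/(2\lambda)$.

The fourth entry is attained by Theorem 2 with $\zeta=B/(B+R)$. ∎
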